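# One Parabola Shows That Complex Quadratic Networks Have No Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu's theorem states that a shallow complex network with quadratic activations has no spurious local minima once its width reaches the input dimension. We give a half-page proof that uses no derivatives. It expands the loss along a complex parabola, reads off two coefficients, and counts dimensions. The argument also covers a degenerate configuration that the original proof does not settle.

## 1 Introduction

Training a real network with quadratic activations can end at a local minimum that is not global [YSJ19, KLD20]. Liu [Liu21] found that this obstacle disappears over the complex numbers. Write $k$ for the number of hidden nodes and $d$ for the input dimension.

> *If $k\ge d$, then for every dataset, each local minimum of the squared loss of a shallow complex quadratic network is a global minimum.*

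We prove this statement by moving the hidden weights along the parabola
$$W+tA+t^2B,\qquad t\in\mathbb C,$$
where $A$ leaves the network's output unchanged to first order and $B$ is arbitrary. This simplifies the proof in [Liu21] in three ways.

- **No Wirtinger calculus or Hessian is needed.** The derivative calculations, the second-order optimality lemma, the convexity lemma and the rescaling of the output layer are all replaced by the identity $|r+\delta|^2=|r|^2+2\operatorname{Re}(\bar r\delta)+|\delta|^2$.
- **There is no case analysis.** The original proof branches on a rank, then on whether a certain vector is isotropic, and then on the position of a nonzero matrix entry. Here one dimension count finishes the argument.
- **Isotropic vectors need no separate treatment.** The original reduction to the non-isotropic case has a gap, described in Section 4. Our proof makes no such reduction.

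The complete proof is in Appendix A and does not depend on Section 4.

### 1.1 Related Work

The closest work is [Liu21], which contains the only earlier argument for the theorem that we know of. It follows the scheme of Soltanolkotabi, Javanmard and Lee [SJL19], who treated real networks whose fixed output layer has at least $d$ entries of each sign. From these papers we keep the optimality certificate $G=0$ and the rank-one direction $ab^T$. Choosing a complex phase to force descent is also part of [Liu21]. Complex perturbations were used earlier by Andoni, Panigrahy, Valiant and Zhang [APVZ14] to exclude robust local minima.

For deep linear networks, Laurent and von Brecht [LvB18] gave a short proof by perturbing a local minimum so that the network function is exactly preserved, and then applying stationarity again. Our parabola adapts this idea, but over $\mathbb C$ it suffices to preserve the function to first order. Curves whose velocity lies in, or close to, the kernel of the differential of a parametrization appear in the general theory of Levin, Kileel and Boumal [LKB22]. Our contribution is the observation that the cubic coefficient along such a complex curve gives Liu's theorem directly. No result from these papers is used in the proofs.

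## 2 Preliminaries

We write $\bar z$ for the conjugate of $z\in\mathbb C$. For a matrix $X$, the transpose without conjugation is $X^T$ and the conjugate transpose is $X^*$. A matrix $G$ is symmetric if $G^T=G$. Local minima, critical points and curvature refer to the identification of $\mathbb C^m$ with $\mathbb R^{2m}$.

We use two properties of the trace. If $G$ is symmetric, then $\operatorname{tr}(GX^T)=\operatorname{tr}(GX)$. If $\operatorname{tr}(XB)=0$ for every $B$, then $X=0$, as the choice $B=X^*$ shows.

## 3 Main Results

The setting is that of [Liu21].

**Definition 1.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $k\ge d$, and let $(x_i,y_i)\in\mathbb F^d\times\mathbb F$, $1\le i\le n$, be arbitrary data. The weights are a matrix $W\in\mathbb F^{k\times d}$ and a vector $v\in\mathbb F^k$ with no zero entry. With $\psi$ denoting entrywise squaring, the loss is
$$\mathcal L(W,v)=\frac1{2n}\sum_{i=1}^n\bigl|v^T\psi(Wx_i)-y_i\bigr|^2 .$$

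**Theorem 2** ([Liu21]). *For $\mathbb F=\mathbb C$, every local minimum $(W,v)$ of $\mathcal L$ is a global minimum. It is enough that $W$ be a local minimum of $\mathcal L(\cdot,v)$.*

*Proof.* See Appendix A. ∎

The idea is as follows. Along the parabola, the outputs move by $O(|t|^2)$, so the squared size of their displacement is $O(|t|^4)$. Through order three, the change in the loss is therefore the real part of a polynomial in $t$. At a local minimum this polynomial must vanish, and its two coefficients together force global optimality.

## 4 Every Non-Optimal Critical Point Is a Strict Saddle over $\mathbb C$

Liu checks on one dataset that a poor real local minimum acquires negative curvature when complex weights are allowed. The directions $A$ and $B$ show that this always happens.

**Lemma 3.** *In the setting of Definition 1, let $(W,v)$ be a critical point of the loss over $\mathbb F$ that is not a global minimum over $\mathbb F$. Then it is a critical point of the loss over $\mathbb C$, and that loss has a direction of strictly negative curvature there.*

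*Proof.* See Appendix B. ∎

The second direction $B$ cannot be dropped. Put $D=\operatorname{diag}(v)$. The proof in [Liu21] tests the Hessian only in directions $A=ab^T$ with $W^TDa=0$, and it needs $a$ to be non-isotropic, meaning $a^TDa\ne0$. To arrange this, Step 3 of that proof doubles row $j$ of $W$ and divides $v_j$ by four, while keeping $a$ fixed. However, this halves column $j$ of $W^TD$, so in general $a$ leaves the null space. Doubling $a_j$ brings it back, but also restores the old value of $a^TDa$. The following example shows that all directions of this kind can fail at once.

**Lemma 4.** *Let $\mathbb F=\mathbb C$, $d=k=n=2$, and*
$$x_1=\begin{bmatrix}0\\1\end{bmatrix},\quad x_2=\begin{bmatrix}1\\1\end{bmatrix},\quad y_1=1,\quad y_2=0,\qquad W=\begin{bmatrix}1&0\\1&0\end{bmatrix},\quad v=\begin{bmatrix}1\\-1\end{bmatrix}.$$
*Then $(W,v)$ is a critical point, and $\mathcal L(W+A,v)=\mathcal L(W,v)$ whenever $W^TDA=0$. Nevertheless, the loss decreases along a parabola $W+tA+t^2B$ with $W^TDA=0$.*

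*Proof.* See Appendix C. ∎

## Appendix A. Proof of Theorem 2

**Step 1: Expanding the square.** With $D=\operatorname{diag}(v)$, the network computes $x\mapsto x^TW^TDWx$. Define the residuals and a symmetric matrix by
$$r_i=x_i^TW^TDWx_i-y_i,\qquad G=\sum_{i=1}^n\bar r_i\,x_ix_i^T .$$
If a change of the weights $(W,v)$ adds $\Delta$ to $W^TDW$, then it adds $x_i^T\Delta x_i$ to $r_i$. It therefore changes $2n\mathcal L$ by exactly
$$2\operatorname{Re}\operatorname{tr}(G\Delta)+\sum_{i=1}^n|x_i^T\Delta x_i|^2. \tag{1}$$
If $G=0$, this is never negative, and $(W,v)$ is a global minimum. So let $W$ be a local minimum of $\mathcal L(\cdot,v)$. We show that $G=0$.

**Step 2: Moving along a parabola.** Take any $A,B\in\mathbb C^{k\times d}$ with $W^TDA=0$, and replace $W$ by $W+tA+t^2B$, where $t\in\mathbb C$. Then
$$\Delta=t^2\,(A^TDA+W^TDB+B^TDW)+t^3\,(A^TDB+B^TDA)+t^4\,B^TDB .$$
Since $\Delta=O(|t|^2)$, expression (1) equals $2\operatorname{Re}(c_2t^2+c_3t^3)+O(|t|^4)$, where
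$$c_2=\operatorname{tr}(GA^TDA)+2\operatorname{tr}(GW^TDB),\qquad c_3=2\operatorname{tr}(GA^TDB).$$
Both coefficients vanish. Otherwise, let $c_m$ be the first nonzero one, and let $t\to0$ along a ray on which $c_mt^m$ is real and negative. Then (1) equals $-2|c_m||t|^m+O(|t|^{m+1})<0$, contrary to local minimality.

As $B$ is arbitrary, the equations $c_2=0$ (with $A=0$) and $c_3=0$ give
$$GW^TD=0, \tag{2}$$
$$GA^TD=0\quad\text{whenever } W^TDA=0. \tag{3}$$

**Step 3: Counting dimensions.** Suppose that $Gb\neq0$ for some $b\in\mathbb C^d$. By (2), the $k$ columns of $W^TD$ lie in the null space of $G$, which has dimension less than $d\le k$. Hence $W^TDa=0$ for some nonzero $a\in\mathbb C^k$. The matrix $A=ab^T$ then satisfies $W^TDA=0$, while
$$GA^TD=(Gb)(Da)^T\ne0$$
because $D$ is invertible. This contradicts (3), so $G=0$. ∎

## Appendix B. Proof of Lemma 3

Keep the notation of Appendix A. Under the change $(W,D)\mapsto(W+U,D+E)$ with $E$ diagonal, the linear part of (1) is
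$$4\operatorname{Re}\operatorname{tr}(GW^TDU)+2\operatorname{Re}\operatorname{tr}(GW^TEW).$$
This vanishes identically if $GW^T=0$. Otherwise it is positive for $E=0$ and $U=(GW^TD)^*$, which is a real matrix when $\mathbb F=\mathbb R$. Over either field, therefore,
$$(W,v)\text{ is critical}\iff GW^T=0. \tag{4}$$
In particular, the given point is critical over $\mathbb C$ and satisfies (2).

The point is not a global minimum, so $G\ne0$ by Step 1. The construction in Step 3 then gives $A$ with $W^TDA=0$ and $GA^TD\ne0$. Choose $B$ with $\operatorname{tr}(GA^TDB)\neq0$, and put $U=A+sB$ for $s>0$. Along the line $W+tU$, expression (1) equals
$$2\operatorname{Re}\bigl(q(s)t^2\bigr)+Ks^2|t|^2+O(|t|^3),$$
where
$$q(s)=\operatorname{tr}(GU^TDU),\qquad K=4\sum_{i=1}^n|x_i^TW^TDBx_i|^2 .$$
The polynomial $q$ has a nonzero linear coefficient, so $|q(s)|/s^2\to\infty$ as $s\to0$. Fix $s$ with $2|q(s)|>Ks^2$, and choose $\omega\in\mathbb C$ with $q(s)\omega^2=-|q(s)|$. The loss has a negative second derivative in the direction $\omega U$. ∎

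## Appendix C. Proof of Lemma 4

The two hidden nodes cancel, so $r_1=-1$, $r_2=0$ and $\mathcal L(W,v)=\frac14$. Thus $G=-x_1x_1^T$. Since $Wx_1=0$, we have $GW^T=0$, and the point is critical by (4).

The condition $W^TDA=0$ says that the two rows of $A$ are equal. The hidden nodes of $W+A$ then still cancel, and the loss remains $\frac14$.

Now take
$$A=\begin{bmatrix}0&1\\0&1\end{bmatrix},\qquad B=\frac14\begin{bmatrix}0&1\\0&-1\end{bmatrix}.$$
With hidden weights $W+tA+t^2B$, the outputs at $x_1$ and $x_2$ are $t^3$ and $t^2(1+t)$. For small $t>0$,
$$4\,\mathcal L(W+tA+t^2B,\,v)=(1-t^3)^2+t^4(1+t)^2=1-2t^3+O(t^4)<1 .$$
So the loss decreases along this parabola. ∎
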